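# The price of partial advice in active causal structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Choo, Gouleakis and Bhattacharyya showed that a possibly wrong advice DAG can speed up causal structure learning without harming the asymptotic worst case. They asked how well one can use *partial* advice, such as required arcs or tiers. We determine the optimal trade-off between consistency and robustness for such advice under atomic interventions, measured against the best algorithms for the given essential graph.

Deterministic algorithms can guarantee $\alpha$-consistency and $\beta$-robustness if and only if $\beta\ge 1+1/\alpha$. So nothing beats the better of ignoring the advice and trusting it, and one of the two ratios is at least the golden ratio. The lower bound holds on trees with two-tier advice.

The obstruction needs both partial advice and determinism. A complete advice DAG can be tested at a price of one intervention. With randomization, partial advice admits consistency and robustness $1+o(1)$ on every essential graph. If $R$ is the optimal advice-free expected cost, the additive price is $\widetilde O(R^{4/5})$ in general and $\Theta(\sqrt R)$ in the worst case over trees.

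## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, which is represented by an *essential graph*. The remaining edges must be oriented by interventions. These are expensive, so one would like a domain expert's opinion to reduce their number, at little cost if the expert is wrong.

This problem was formalized in [CGB23]. Given an advice DAG $\widetilde G$, their deterministic algorithm recovers the true DAG $G^*$ with $O(\max\{1,\log\psi\}\cdot\nu(G^*))$ atomic interventions. Here $\psi$ measures the error of the advice and $\nu(G^*)$ is the cost of verifying $G^*$. They handle partial advice by completing it to an arbitrary DAG, and their first open question asks for something better.

Partial advice is the more common kind. A biologist may believe that one group of genes lies upstream of another, and have no opinion on the order within either group. An experimenter then has two plans: the best one if the belief is right, and the best one if it is disregarded. Both probe the same graph, so one might expect the experiments of one plan to advance the other. We study how far the two plans can be merged.

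### 1.1 Our contributions

- **An exact lower bound for partial advice.** For all $1<a<b$ we construct a tree where correct advice reduces the optimal cost from $b$ to $a$. Any deterministic algorithm that saves even one intervention when the advice is correct must spend $a+b-1$ in the worst case. This gives the exact frontier $\beta=1+1/\alpha$.

- **Limits for DAG advice.** Exact consistency can be added to any algorithm for one extra intervention, and this is optimal. In contrast, deterministic algorithms lose at least the golden ratio by not knowing $\psi$ in advance.

- **Randomization removes the trade-off.** On every essential graph, one randomized algorithm matches both optimal randomized plans up to a lower-order term. On trees we determine the order of that term.

As in [CGB23], we assume causal sufficiency, faithfulness and ideal interventions, and the advice is compatible with the essential graph. All interventions are atomic. Our upper bounds for partial advice count interventions only, and we do not claim polynomial running time for them.

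### 1.2 Paper organization

Section 2 gives background and related work. Section 3 states the results and Section 4 explains the constructions. Full proofs are in the appendix.

## 2 Preliminaries and Related Work

We write $[\mathcal E]$ for the class of DAGs with essential graph $\mathcal E$. The set of neighbors of a vertex or vertex set is $N(\cdot)$, and $N[v]=N(v)\cup\{v\}$. We identify vertex sets with the subgraphs they induce. An orientation is *moral* if it is acyclic and every parent set is a clique. The clique number of $H$ is $\omega(H)$.

### 2.1 Ideal interventions

An atomic intervention, or *query*, at $v$ reveals its parent set $\mathrm{Pa}(v)$. After the vertices of $I$ are queried, our knowledge of $G$ is the interventional essential graph $\mathcal E_I(G)$. We call its chain components simply *components*.

**Theorem 1** ([HB12], Theorems 10 and 18, Proposition 16). *$\mathcal E_I(G)$ is a chain graph with chordal components and no induced $a\to b-c$. The DAGs of $[\mathcal E]$ that give the same answers as $G$ on $I$ are exactly those obtained from $G$ by giving each component an arbitrary moral orientation.*

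We use two consequences.

- **(P1)** Edges inside a component are undirected, and edges leaving it are directed. An outside parent of one vertex of a component is a parent of all its vertices.
- **(P2)** A query outside a component $X$ leaves $X$ a component. A query inside $X$ acts as it would if $X$ were the whole essential graph.

If $\mathcal E$ is an undirected tree, each DAG is determined by its *root*. A query at $v$ reports either that $v$ is the root or which neighbor of $v$ leads to it.

### 2.2 Verifying sets

An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. A set $I$ *verifies* $G$ if $\mathcal E_I(G)=G$, and $\nu(G)$ is the least size of such a set.

**Theorem 2** ([CSB22]; [SMG+20]). *A set verifies $G$ if and only if it meets every covered edge of $G$. A moral orientation $G$ of a connected chordal graph $H$ has $\nu(G)\ge\lfloor\omega(H)/2\rfloor$.*

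### 2.3 Adaptive search with expert advice

An *algorithm* queries vertices adaptively and may halt only when its queries verify $G^*$. This applies to every $G^*\in[\mathcal E]$, whatever the advice says. Its *cost* on $G^*$ is the expected number of queries, with $G^*$ fixed before any coins are tossed.

*Partial advice* is a set $F$ of required arcs. Forbidden arcs and tiers reduce to this form [CGB23, Section 2.4]. Let $\mathcal A\ne\emptyset$ be the set of DAGs in $[\mathcal E]$ that contain $F$.

**Definition 3.** For $\mathcal B\subseteq[\mathcal E]$, let $D(\mathcal B)$ be the minimum over deterministic algorithms of the maximum cost on $\mathcal B$. Define $R(\mathcal B)$ likewise for randomized algorithms. Put $D=D([\mathcal E])$ and $R=R([\mathcal E])$.

A deterministic algorithm is *$\alpha$-consistent* if its cost is at most $\alpha D(\mathcal A)$ on $\mathcal A$. It is *$\beta$-robust* if its cost is at most $\beta D$ everywhere. Randomized algorithms are held to the benchmarks $R(\mathcal A)$ and $R$.

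Since $D(\{\widetilde G\})=\nu(\widetilde G)$, consistency for DAG advice is as in [CGB23]. Their robustness guarantee is $O(\nu(G^*)\log n)$ on $n$ vertices. We compare instead with the optimal advice-free algorithm for the same graph.

The error $\psi(G^*,\widetilde G)$ of [CGB23] is defined as follows. For a minimum verifying set $\widetilde V$ of $\widetilde G$, take the least $h$ such that all endpoints of covered edges of $G^*$ are within distance $h$ of $\widetilde V$. Restrict $\mathcal E_{\widetilde V}(G^*)$ to the vertices within that distance, and count those incident to an undirected edge. Then $\psi$ is the largest count over all choices of $\widetilde V$.

### 2.4 Other related work

**Search with predictions.** Advice-free causal search within $O(\log n)$ of $\nu$ is due to [CSB22], and [GKS+19] study causal trees under a prior. Binary search with predicted distributions is studied in [DIL+24]. Search in trees with a predicted target or distribution is studied in [DD26a, DD26b]. The guarantees in these works hold up to constant factors. We know of no earlier consistency–robustness lower bound for partial causal advice.

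**Prediction with experts.** In online prediction, deterministic learners lose a constant factor against the best expert, while randomized learners lose a square-root term [LW94, CFH+97]. Our lower bounds carry those two adversaries into a fixed tree. Our general upper bound uses the Hedge algorithm.

**Theorem 4** ([FS97]). *Let $0<\varepsilon\le1/2$, and let two options have losses $\ell_{t,i}\in[0,M]$. Take probabilities $p_{t,i}\propto(1-\varepsilon)^{\sum_{t'<t}\ell_{t',i}/M}$. Then, for every loss sequence,*
$$\sum_t\sum_i p_{t,i}\ell_{t,i}\le(1+\varepsilon)\min_i\sum_t\ell_{t,i}+\frac{M\ln2}{\varepsilon}.$$

## 3 Results

### 3.1 Deterministic search with partial advice

**Theorem 5.** *For all integers $1<a<b$ there is a tree with at most $2^{a+b}$ vertices, and two-tier advice, such that $D(\mathcal A)=a$ and $D=b$. On this tree, every deterministic algorithm whose cost is below $b$ throughout $\mathcal A$ has cost at least $a+b-1$ on some DAG.*

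Running the two optimal algorithms one after the other costs $a+b$. So they can share at most one query.

**Corollary 6.** *Let $\alpha\ge1$. An $\alpha$-consistent, $\beta$-robust deterministic algorithm exists for every essential graph and every partial advice if and only if $\beta\ge1+1/\alpha$.*

The best simultaneous guarantee is therefore $\varphi=(1+\sqrt5)/2$, and exact consistency doubles the worst case.

### 3.2 Search with DAG advice

Complete advice has no multiplicative trade-off.

**Theorem 7.** *For every algorithm $B$ and every $\widetilde G\in[\mathcal E]$, there is an algorithm that costs exactly $\nu(\widetilde G)$ on $\widetilde G$ and at most one more than $B$ on every DAG. It is deterministic if $B$ is, and runs in polynomial time if $B$ does. In general the extra query cannot be avoided.*

The obstruction returns when we ask for graceful degradation. Let $D_p=D(\{G:\psi(G,\widetilde G)\le p\})$. This is the optimal cost for a learner who is told a correct bound $p$ on the error.

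**Theorem 8.** *For every $c<\varphi$ there is a tree and an advice DAG $\widetilde G$ such that every deterministic algorithm has cost more than $c\cdot D_{\psi(G^*,\widetilde G)}$ on some $G^*$.*

### 3.3 Randomized search with partial advice

Say that an algorithm has *price* at most $\delta$ if it costs at most $R(\mathcal A)+\delta$ on $\mathcal A$ and at most $R+\delta$ everywhere.

**Theorem 9.** *For every essential graph and every partial advice, some randomized algorithm has price $O(R^{4/5}\log^{2/5}(R+2))$.*

The bound does not depend on the number of vertices.

**Corollary 10.** *For every $\eta>0$ there is $R_\eta$ such that every instance with $R\ge R_\eta$ has a $(1+\eta)$-consistent, $(1+\eta)$-robust randomized algorithm.*

**Theorem 11.** *On every tree, price $O(\sqrt R)$ is achievable. There are trees with two-tier advice and arbitrarily large $R$ on which every algorithm has price at least $0.3\sqrt R$.*

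## 4 Techniques

### 4.1 The hard trees

Fix $\Delta\ge2$, and let $\Gamma_h$ be the complete $\Delta$-ary tree of height $h$, so that $\Gamma_0$ is one vertex. For $1\le a\le b$ we define a tree $T(a,b)$, a connected vertex set $S$, and two vertices $x,y\in S$.

- If $a=b$, the tree is $\Gamma_b$, both $x$ and $y$ are its top vertex, and $S$ contains every vertex.
- If $a=1<b$, the tree is $\Gamma_b$, both $x$ and $y$ are its top vertex, and $S=\{x\}$.
- If $1<a<b$, take a *left half* $T(a,b-1)$ and a disjoint *right half* $T(a-1,b)$. Let $x$ be the $x$ of the left half and $y$ the $y$ of the right half. Add the edge $xy$, and let $S$ be the union of the two sets $S$.

We call the first two cases *basic*. The advice places $S$ in the first tier and all other vertices in the second. As $S$ is connected, $\mathcal A$ consists of the DAGs rooted in $S$.

A learner who trusts the advice wants to query $x$, and one who ignores it wants to query $y$. The adversary sends the root to the half that was not queried. Each query then lowers only one of $a$ and $b$.

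### 4.2 Why complete advice is cheap

We order the queries that verify $\widetilde G$ so that each agreeing answer certifies a new covered edge and determines the answers at both its endpoints. Any fallback algorithm must query one of those endpoints, so the query is refunded. Only the first disagreeing query is lost.

### 4.3 Merging two randomized algorithms

**Naive attempt: switch between the algorithms.** Hedge needs rounds in which both options perform the same task. Two search algorithms generally leave different edges unoriented, so a switch can waste earlier work.

**Tweak 1: meet at a common component.** We define a *core* $X^*$, a component that retains almost all the remaining difficulty. It depends on $G^*$ but not on either algorithm's coins. The task of a round is to orient everything outside the core.

Once the core is known, we give the chosen algorithm invented answers inside it, drawn from a hardest distribution. Those queries are free. They also use up the core's full share of the algorithm's guarantee, so the real queries are paid for by the drop in optimal cost.

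**Tweak 2: recognize the core cheaply.** The learner must notice when the algorithm enters the core. We build a hierarchy of cells, of depth $O(R^2)$, such that any vertex of the core leads to it in $O(\log^2R)$ expected queries. Each cell has a boundary made of two cliques, apart from a set of common parents. This adapts the Steiner-closed search trees of [BCI+20, BK22] to chordal graphs.

**Putting together.** In each round Hedge chooses an algorithm, which orients the outside of the core. A few more queries then break the core into easier components.

## 5 Conclusion and discussion

Testing a complete advice DAG costs one intervention. Partial advice costs deterministic learners a constant factor, which we determined exactly, and costs randomized learners a lower-order term.

Three questions remain open.

1. Is the randomized price $O(\sqrt R)$ on all essential graphs?
2. Can the guarantee of Corollary 10 be achieved in polynomial time?
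3. What is the best constant in Theorem 8? It is at most 4 by doubling: for $j=0,1,\dots$, run for $2^j$ queries an optimal algorithm for the largest error class with $D_p\le2^j$.

## A Additional Preliminaries

We use four standard properties of a chordal graph $H$. Cliques may be empty.

- **(C1)** Every ordered clique begins a topological order of some moral orientation. This follows from maximum cardinality search [TY84].
- **(C2)** If $Z$ is connected and disjoint from $N[v]$, then $N(Z)\cap N(v)$ is a clique. Otherwise two nonadjacent members, a shortest path between them through $Z$, and $v$ form a chordless cycle.
- **(C3)** For any nonnegative vertex weights, there is a clique $K$ such that each connected component of $H-K$ has at most half the weight [GRE84].
- **(C4)** If $H$ is connected, then for any three cliques there is a clique $K$ such that each connected component of $H-K$ meets at most one of them. In a clique tree, take the median of three nodes containing them.

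## B Deferred proofs

### B.1 Deterministic lower bounds

The *pieces* of $T(a,b)$ are defined recursively. The whole tree is a piece. The subpieces of a non-basic $T(a',b')$ are its two halves. The subpieces of a copy of $\Gamma_h$ with $h\ge1$ are the $\Delta$ copies of $\Gamma_{h-1}$ below its top.

**Lemma 12.** *For every $\Delta\ge2$, the tree $T(a,b)$ has $D\le b$ and $D(\mathcal A)\le a$.*

*Proof.* We show by induction that $b$ queries suffice, with the first at $y$. In a basic tree, query downwards from the top. Otherwise query $y$. If the answer points to $x$, the root is in the left half, and $b-1$ more queries suffice. If not, we have just made the first of the $b$ queries for the right half.

Similarly, $a$ queries suffice for roots in $S$, with the first at $x$. The basic cases are immediate. Otherwise query $x$. If the answer points to $y$, then $a-1$ more queries suffice in the right half. If not, continue the strategy of the left half. ∎

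*Proof of Theorem 5.* Take $\Delta=2$. The size bound follows by induction.

An adversary maintains a piece containing no queried vertex, starting from the whole tree. When a vertex of that piece is queried, it moves to a subpiece that avoids the vertex. It always answers in the direction of its current piece. Pieces are connected, so every vertex of the current piece remains a possible root. The algorithm cannot halt until the piece is a single vertex, which we then declare to be the root.

The adversary reaches a basic piece $T(a',b')$ after at least $(a-a')+(b-b')$ queries. It then forces $b'$ more, for a total of at least $a+b-a'$.

- If $a'=b'$, the root lies in $S$, and the cost is at least $b$.
- Otherwise $a'=1$, and the cost is at least $a+b-1$.

Starting the adversary at a piece $T(a,a)$ shows $D(\mathcal A)\ge a$. Starting it at a piece $T(1,b)$ shows $D\ge b$. Lemma 12 gives equality in both. ∎

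*Proof of Corollary 6.* If $D\le\alpha D(\mathcal A)$, ignore the advice. Otherwise run an optimal algorithm for $\mathcal A$ for $D(\mathcal A)$ queries, and then, if necessary, an optimal advice-free algorithm. This is 1-consistent and costs at most $D(\mathcal A)+D\le(1+1/\alpha)D$.

Conversely, apply Theorem 5 with $b=\lfloor\alpha a\rfloor+1$. An $\alpha$-consistent algorithm costs less than $b$ on $\mathcal A$. Hence $\beta\ge(a+b-1)/b$, which tends to $1+1/\alpha$ as $a\to\infty$. ∎

*Proof of Theorem 8.* Take $T(a,b)$ with $\Delta=2$ and $b=\lceil\varphi a\rceil$. Replace every edge leaving $S$ by a path with $\ell=a+b+3$ edges, and call the result $T'$. Attach a new path $x-q-q'$, and let $\widetilde G$ be rooted at $q$.

The covered edges of a rooted tree are the edges at its root. So $\{q\}$ is the only minimum verifying set of $\widetilde G$.

Let $f(h)$ count the vertices of $T'$ within distance $h$ of $q$. For a root $z\in T'$, querying $q$ leaves all of $T'$ undirected. Hence $\psi=f(h)$ for some $h\ge2$ with $\mathrm{dist}(q,z)\le h\le\mathrm{dist}(q,z)+1$.

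Put $p=f(a+b+2)$. By induction, every vertex of $T(a,b)$ is within distance $a+b$ of both $x$ and $y$. So roots in $S$ have $\psi\le p$. Original vertices outside $S$ are now at distance at least $\ell+1$ from $q$, so they have $\psi>p$.

Modify both strategies of Lemma 12 in two ways. First query $q$. Then, when the top of a piece $T(1,b')$ points down a subdivided edge, binary search the interior of that edge before continuing. This happens at most once. With $\kappa=1+\lceil\log_2\ell\rceil$, we obtain $D_p\le a+\kappa$ and $D\le b+\kappa$.

The adversary of Theorem 5 still works, with each subdividing vertex assigned to its piece $T(1,b')$. It forces either $b$ queries for a root in $S$, or $a+b-1$ queries for some root. The ratio of the cost to $D_\psi$ is therefore at least
$$\min\left\{\frac b{a+\kappa},\ \frac{a+b-1}{b+\kappa}\right\},$$
which tends to $\varphi$ as $a\to\infty$. ∎

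### B.2 Testing an advice DAG

The next proof uses the vertices that form a maximal clique together with their parents, a notion from [PSS22].

*Proof of Theorem 7.* Suppose all answers so far agree with $\widetilde G$, and some component $X$ has at least two vertices. For $v\in X$, let $Q(v)=\{v\}\cup(\mathrm{Pa}_{\widetilde G}(v)\cap X)$, which is a clique. Among the vertices for which $Q(v)$ is not a maximal clique of $X$, choose one maximizing $|Q(v)|$. Such a vertex exists, since a source of $\widetilde G[X]$ qualifies. Query $v$.

Let $C\ne\emptyset$ be the set of vertices of $X\setminus Q(v)$ adjacent to all of $Q(v)$. In any DAG agreeing with $\widetilde G$ at $v$, each vertex of $C$ is a child of $v$. By acyclicity it is a child of all of $Q(v)$.

Let $u$ be the first vertex of $C$ in a topological order of $\widetilde G$. By morality, a parent of $u$ in $X\setminus Q(v)$ would be an earlier vertex of $C$. So $Q(u)=Q(v)\cup\{u\}$, and this clique is maximal in $X$ by the choice of $v$.

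Suppose the answer at $v$ agrees with $\widetilde G$. In every DAG still possible, the clique $\{u\}\cup(\mathrm{Pa}(u)\cap X)$ contains $Q(u)$, and so equals it. With (P1), this gives $\mathrm{Pa}(u)=\mathrm{Pa}(v)\cup\{v\}$. Thus $v\to u$ is covered in $G^*$, and the answers at both endpoints are known. Both endpoints become singleton components.

Repeat this step until the graph is oriented or an answer disagrees. After $j$ agreeing answers we have $j$ vertex-disjoint covered edges of $G^*$. If the graph is oriented, then $G^*=\widetilde G$, and $j=\nu(\widetilde G)$ by Theorem 2.

If instead answer $j+1$ disagrees, run $B$ from the start, supplying for free the known answers at the endpoints of these edges. By Theorem 2, $B$ queries an endpoint of each edge, so we save at least $j$ queries. The total is at most one more than the cost of $B$.

For tightness, take the path $v_1,\dots,v_7$, which has $D=2$, and root $\widetilde G$ at $v_1$. Cost 1 on $\widetilde G$ forces the first query to be $v_1$ or $v_2$. This can leave a path of at least five possible roots, which needs two more queries in the worst case. ∎

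### B.3 Resampling components

In this section and the next two, $H$ is a connected induced subgraph of a component of $\mathcal E$, viewed as an essential graph of its own.

Let $\mathcal A_0(H)$ be the set of its moral orientations. Let $\mathcal A_1(H)$ consist of those containing the arcs of $F$ that lie inside $H$. Restricting a member of $\mathcal A$ shows that $\mathcal A_1(H)\neq\emptyset$. Put $r_i(H)=R(\mathcal A_i(H))$ and $r_i(\emptyset)=0$. Also put $r_0(\mathcal E)=R$ and $r_1(\mathcal E)=R(\mathcal A)$.

Fix an algorithm $B_i(H)$ attaining $r_i(H)$. By the minimax theorem, there is a distribution $\pi_i(H)$ on $\mathcal A_i(H)$ under which every algorithm has expected cost at least $r_i(H)$.

**Lemma 13.** *Let $G$ belong to the class of $H$, and let $X_1,\dots,X_k$ be distinct components after some queries to $G$. Form $G'$ by replacing each $G[X_j]$ with an independent sample from $\pi_i(X_j)$. On $G'$, every algorithm makes at least $r_i(X_j)$ queries inside $X_j$ in expectation.*

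*Consequently $\sum_jr_i(X_j)\le r_i(H)$ if $i=0$ or $G$ obeys the advice. The same holds with $\mathcal E$ in place of $H$.*

*Proof.* By Theorem 1, $G'$ belongs to the class. Fix the algorithm's coins and all samples except the one on $X_j$. Answers outside $X_j$ are then fixed, and the algorithm cannot halt before the orientation of $X_j$ is determined. So its queries inside $X_j$ form an algorithm for $X_j$, which proves the first claim.

For the second claim, apply the first to $B_i(H)$, noting that $G'\in\mathcal A_i(H)$. ∎

The next lemma uses rounds of clique separators as in [CSB22], with different weights.

**Lemma 14.** *Some deterministic algorithm orients $H$ with at most $6r_0(H)^2$ queries.*

*Proof.* In each round, consider every component $X$ with at least two vertices. Weight its vertices by the distribution of the first query of $B_0(X)$, and query every vertex of a clique given by (C3).

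Let $X'\subseteq X$ be a resulting component with at least two vertices. The first query of $B_0(X)$ misses $X'$ with probability at least $1/2$. Resampling $X'$ as in Lemma 13 gives $r_0(X)\ge r_0(X')+1/2$. So there are at most $2r_0(H)$ rounds.

By Theorem 2 and Lemma 13, a round costs at most $\sum_X\omega(X)\le3\sum_Xr_0(X)\le3r_0(H)$. ∎

### B.4 The core

Assume that $R$ exceeds a sufficiently large constant. Put $\lambda=C\log^2R$ for a sufficiently large absolute constant $C$.

**Lemma 15.** *Let $L\ge1$ and $2L<r_0(H)\le R$. Each moral orientation $G$ of $H$ has a* core *$X^*$, depending only on $H$, $L$ and $G$, with the following properties.*

1. *$X^*$ is a component after some set of queries to $G$, and $r_0(X^*)>r_0(H)-L$.*
2. *Given a set $U$ of at most $R$ vertices, a procedure* Locate$(U)$ *returns $X^*$ or reports failure, using at most $\lambda$ expected queries. It returns $X^*$ whenever $U$ meets $X^*$.*
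3. *After* Locate *succeeds, a procedure* Split *uses at most $\lambda$ expected queries and breaks $X^*$ into components $X$ with $r_0(X)\le r_0(H)-L$.*

We need one observation first.

**Lemma 16.** *Let $X$ be connected and chordal, and let $v\in X$. Let $Z\subseteq X\setminus\{v\}$ be connected, with $v$ adjacent to all or none of $Z$. Then some possible answer at $v$ leaves every edge inside $Z$ undirected.*

*Proof.* We give one answer that is compatible with either direction $z\to z'$ of any edge inside $Z$. If $Z\subseteq N(v)$, the answer is $\emptyset$: apply (C1) to the ordered clique $v,z,z'$.

Otherwise let $Z'$ be the connected component of $X-N[v]$ containing $Z$. By (C2), $P=N(Z')\subseteq N(v)$ is a clique. Using (C1), orient $Z'\cup P$ morally with $z\to z'$. Then orient $X-Z'$ morally, starting with $P$ in the order just chosen, followed by $v$.

The union is acyclic, since $Z'\cup P$ can be listed first. Each parent set comes from one of the two orientations, so the union is moral. In it, $\mathrm{Pa}(v)=P$. ∎

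*Proof of Lemma 15.* Write $V=V(H)$.

**Step 1: a tree of cells.** Fix the algorithm of Lemma 14. We construct a rooted tree $\mathcal T$, independent of $G$, whose nodes are pairs $(Y,P)$ of vertex sets. We call $Y$ the *cell* of the node. Let $\partial(Y,P)$ be the set of vertices outside $Y$ that have a neighbor in $Y$ and are adjacent to every vertex of $P$.

Every node at depth $t$ satisfies three conditions:

- (i) $Y$ is connected, $|Y|\ge2$, and every vertex of $P$ is adjacent to every vertex of $Y$.
- (ii) $\partial(Y,P)$ is a union of two cliques.
- (iii) The node is labeled with a possible sequence of $t$ answers to the fixed algorithm, after which $Y$ lies in one component.

The root is $(V,\emptyset)$. At a node $(Y,P)$, let the *pivot* $v$ be the algorithm's next query after the answers in the label. The *groups* of the node are the connected components of $Y\cap N(v)$ and of $Y\setminus N[v]$. For a group $Z$, put $P'=P\cup\{v\}$ if $Z\subseteq N(v)$, and $P'=P$ otherwise.

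In the first case, $\partial(Z,P')\subseteq\partial(Y,P)$. In the second, $\partial(Z,P')\subseteq\partial(Y,P)\cup(N(Z)\cap N(v))$. By (ii) and (C2), three cliques cover $\partial(Z,P')$. Fix a clique $K_Z$ for them by (C4). The children arising from $Z$ are the pairs $(Y',P')$, where $Y'$ is a connected component of $Z\setminus K_Z$ with at least two vertices.

Condition (i) is clear. For (ii), a vertex of $\partial(Y',P')\setminus K_Z$ lies in $\partial(Z,P')$ and in the same connected component of $H-K_Z$ as $Y'$. All such vertices therefore lie in one of the three cliques.

For (iii), apply Lemma 16 to $Z$ if $v$ lies in the component containing $Y$. Otherwise any possible answer works, by (P2).

Siblings have disjoint cells, contained in the cell of their parent. By (iii) and Lemma 14, each vertex lies in at most $6R^2$ cells.

**Step 2: heavy components.** Call a component $X$ *heavy* if $r_0(X)>r_0(H)-L$. This threshold exceeds $r_0(H)/2$. So by Lemma 13, at most one component is heavy after a set $I$ is queried in $G$. Denote it by $X(I)$, with $X(I)=\emptyset$ if there is none. Lemma 13 and (P2) give:

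- **(H1)** $X(I\cup J)\subseteq X(I)$.
- **(H2)** $X(I\cup J)=X(I)$ if $J$ avoids $X(I)$.

Given $X(I)$ and a clique $K$, we can *clear* $K$, meaning compute $X(I\cup K)$. While the current heavy component meets $K$, query a uniformly random vertex of the intersection. The result is correct by (H2).

The analysis is that of quickselect. After a query at $v\in K$, acyclicity orients every edge from a parent of $v$ in $K$ to a child of $v$ in $K$. By (P1), the new heavy component meets at most one of these two sets. So the expected size of the intersection falls to at most $3/4$ of its previous value. Since $\omega(H)\le3R$, clearing takes $O(\log R)$ expected queries.

**Step 3: testing a node.** Call $(Y,P)$ *live* if $X(V\setminus Y)$ is nonempty and every vertex of $P$ is a parent of it. The root is live. By (H1) and (P1), the parent of a live node is live.

If $P$ is not a clique, the node is not live, by morality. Otherwise start from $X(\emptyset)=V$ and clear three cliques to obtain $X'=X(P\cup\partial(Y,P))$. We claim that the node is live exactly when $X'$ meets $Y$ and has all of $P$ as parents, and that $X'=X(V\setminus Y)$ in this case.

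If the node is live, the condition follows from (H1) and (P1). Conversely, suppose the condition holds. Then $X'$ is connected, is adjacent to all of $P$, and avoids $\partial(Y,P)$. Hence $X'\subseteq Y$, and (H2) gives $X(V\setminus Y)=X'$.

**Step 4: finding a live child.** At a live node $(Y,P)$ with pivot $v$, start from $X(V\setminus Y)$ and do the following. Stop as soon as no heavy component remains.

1. Query $v$, obtaining the heavy component $X_1$.
2. If $v$ is not a parent of $X_1$, clear $N(v)\cap X_1$. By (P1), this set consists of parents of $v$, so it is a clique.
3. The heavy component now lies in one group $Z$. Clear $K_Z$.

Suppose a heavy component survives. It lies in the cell $Y'$ of one child $(Y',P')$ and has all of $P'$ as parents. The vertex $v$ and the cleared sets avoid $Y'$. By (H2) the survivor equals $X(V\setminus Y')$, so this child is live.

Conversely, suppose a child $(Y',P')$ arising from a group $Z$ is live. By (H1), $X(V\setminus Y')\subseteq X_1$. Thus $v$ is a parent of $X_1$ exactly when $Z\subseteq N(v)$. Any set cleared in item 2 therefore avoids $Y'$, and the group found in item 3 is $Z$. The clique $K_Z$ also avoids $Y'$. By (H1), a heavy component containing $X(V\setminus Y')$ survives.

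So a live node has at most one live child, and the procedure finds it if it exists.

**Step 5: the core.** The live nodes form a path from the root. Let $(Y^*,P^*)$ be its last node, and define $X^*=X(V\setminus Y^*)$. This gives property 1. Split runs Step 4 at this node. No heavy component survives, which gives property 3.

A *probe* at a node of $\mathcal T$ runs Step 3 and, if the node is live, Step 4. It uses $O(\log R)$ expected queries. It either recognizes $(Y^*,P^*)$ and finds $X^*$, or identifies the neighboring node of $\mathcal T$ in the direction of $(Y^*,P^*)$.

The nodes whose cells meet $U$ form a subtree of $\mathcal T$ with at most $6R^3$ nodes. Locate repeatedly probes a centroid of the remaining subtree and discards the nodes in the other directions. It ends within $O(\log R)$ probes. It succeeds if the subtree contains $(Y^*,P^*)$, which holds when $U$ meets $X^*\subseteq Y^*$. This gives property 2. ∎

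### B.5 Randomized search on general graphs

*Proof of Theorem 9.* If $R$ is bounded by a constant, ignore the advice. Otherwise set
$$\varepsilon=(\lambda/R)^{1/5},\qquad s=\lceil\lambda/\varepsilon\rceil,\qquad L=s/\varepsilon,\qquad M=L/\varepsilon+4L.$$
We may assume $\varepsilon\le1/2$ and $s\le R$.

We maintain a pool of disjoint subgraphs, initially the non-singleton components of $\mathcal E$. The direction of every edge not inside a member of the pool is known. A *stage* removes one member $H$. The stage is *small* if $r_0(H)\le2L$, and *large* otherwise.

**The two options.** In a small stage, option $i\in\{0,1\}$ runs $B_i(H)$, and we put $X^*=\emptyset$. In a large stage, $X^*$ is the core of $G^*[H]$, and option $i$ has two phases.

1. Run $B_i(H)$ in batches of $s$ queries, where the last batch may be shorter. After each batch, call Locate on the vertices of that batch. Stop when it succeeds.
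2. Let $G'$ be $G^*[H]$ with $X^*$ resampled from $\pi_i(X^*)$. Rerun $B_i(H)$ on $G'$ with the same coins. Answer queries inside $X^*$ from the sample and the known outside parents of $X^*$. Reuse earlier answers outside $X^*$, and make real queries for the rest.

Phase 1 succeeds because $B_i(H)$ cannot halt without querying $X^*$. Phase 2 identifies $G'$, and hence the direction of every edge of $H$ not inside $X^*$. After either option we run Split and add the resulting non-singleton components to the pool.

**The cost of an option.** Call a stage *clean* if $G^*$ contains every advised arc that lies in $H$ but not inside $X^*$. Define
$$c_i=\begin{cases}r_i(H)&\text{in a small stage,}\\(1+\varepsilon)\bigl(r_i(H)-r_i(X^*)\bigr)+2s&\text{in a large stage.}\end{cases}$$
We claim that option $i$ has expected cost at most $c_i$ if $i=0$ or the stage is clean. This is immediate for small stages.

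In a large stage, let $N$ count the queries that $B_i(H)$ makes outside $X^*$ on $G'$. The core does not depend on the coins. So $G'$ is a random member of $\mathcal A_i(H)$ that is independent of them, and Lemma 13 gives
$$\mathbb E N\le r_i(H)-r_i(X^*).$$
The two runs coincide until the first query inside $X^*$, and Locate succeeds no later than the end of that batch. So the two runs together make at most $N+s$ real queries, and there are at most $N/s+1$ calls to Locate. Since $\lambda\le\varepsilon s$, the claim follows. In particular $c_0\le4L$ in every stage.

We now cap option 1. If it would exceed $L/\varepsilon$ queries, abandon it and run option 0 with fresh coins. The capped option always has expected cost at most $M$. In a clean stage, Markov's inequality also bounds its expected cost by $c_1+(\varepsilon c_1/L)\cdot4L=(1+4\varepsilon)c_1$.

**Choosing the option.** Assign the losses
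$$\ell_0=c_0,\qquad \ell_1=\begin{cases}\min\{M,(1+4\varepsilon)c_1\}&\text{if the stage is clean,}\\M&\text{otherwise.}\end{cases}$$
They lie in $[0,M]$ and bound the expected costs of the two options. They depend only on $H$ and $G^*$, and both are known when the stage ends. Choose the option in each stage by Hedge. The expected total cost of the options is then at most the expectation of the left side of Theorem 4.

**Counting large stages.** A pool member $H$ with $r_0(H)>2L$ gives rise to at most $r_0(H)/L-1$ large stages, including its own. We prove this by induction, considering the large components produced by Split.

- If there are none, the count is $1\le r_0(H)/L-1$.
- If there is one, its value is at most $r_0(H)-L$, so the count is at most $1+(r_0(H)-L)/L-1$.
- If there are at least two, Lemma 13 bounds the count by $1+r_0(H)/L-2$.

So there are at most $R/L$ large stages in total. The calls to Split cost at most $\lambda R/L\le\varepsilon R$ in expectation.

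**Summing.** Suppose $i=0$, or $i=1$ and $G^*\in\mathcal A$. In the latter case every stage is clean. By Lemma 13, $r_i(X^*)$ is at least the total value of the components returned to the pool. So the differences $r_i(H)-r_i(X^*)$ telescope to at most $r_i(\mathcal E)$. On every execution,
$$\sum_t\ell_{t,i}\le(1+4\varepsilon)\Bigl((1+\varepsilon)\,r_i(\mathcal E)+2s\cdot\frac RL\Bigr)=r_i(\mathcal E)+O(\varepsilon R).$$
By Theorem 4, the expected total cost is at most $r_i(\mathcal E)+O(\varepsilon R+M/\varepsilon)$. Finally, $M/\varepsilon=O(\lambda/\varepsilon^4)=O(\varepsilon R)$, and $\varepsilon R=O(R^{4/5}\log^{2/5}R)$. ∎

*Proof of Corollary 10.* Take an integer $k\ge2/\eta$. Let $R$ be large enough that the price in Theorem 9 is at most $R/k^4$. If $R(\mathcal A)\ge R/k^3$, that theorem suffices.

Otherwise run an optimal algorithm for $\mathcal A$ for $\lfloor k^2R(\mathcal A)\rfloor$ queries. If it has not halted, alternate $k$ queries of an optimal advice-free algorithm with one query of a fresh copy of the first algorithm, until either halts.

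On $\mathcal A$, the second phase occurs with probability at most $1/k^2$. So the cost there is at most $(1+(k+1)/k^2)R(\mathcal A)\le(1+\eta)R(\mathcal A)$. On any DAG, the cost is at most $R/k+(1+1/k)R\le(1+\eta)R$. ∎

### B.6 Randomized search on trees

*Proof of Theorem 11, lower bound.* Take $T(a,b)$ with $a$ large, $b=a+\lceil\sqrt a\rceil$ and $\Delta=b$. Choose the root by descending through uniformly random subpieces until one vertex remains. Give a piece $T(a',b')$ the *rank* $b'$, and a piece $\Gamma_h$ the rank $h$.

Fix a deterministic algorithm, and reveal the descent to it gradually. When it queries a vertex $v$ of the last revealed piece, reveal further steps until the piece avoids $v$ or the descent ends. The revealed steps determine all answers so far. The algorithm cannot halt before the rank is 0.

One query lowers the rank by at most $\gamma=\Delta/(\Delta-1)$ in expectation. This follows by induction on the piece.

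- In a non-basic $T(a',b')$, the first step lowers the rank by $1/2$ in expectation and keeps $v$ with probability $1/2$. The total is at most $1/2+\gamma/2\le\gamma$.
- In $\Gamma_h$, the total is at most $1+\gamma/\Delta=\gamma$.

So every algorithm has average cost at least $b/\gamma=b-1$. Together with Lemma 12, this gives $b-1\le R\le b$ and $R(\mathcal A)\le a$.

Until the descent reaches a basic piece, $b'-a'$ performs a simple random walk started at $\lceil\sqrt a\rceil$. If the walk hits 0 within $a-2$ steps, the root lies in $S$. By the reflection principle and the central limit theorem, the probability of this event tends to $2\Pr[\mathcal N(0,1)>1]>0.31$.

Hence, for large $a$, an algorithm of price $\delta$ has average cost at most $b-0.31\sqrt a+\delta$. It follows that $\delta\ge0.31\sqrt a-1\ge0.3\sqrt R$. ∎

*Proof of Theorem 11, upper bound.* Fix the root, and fix the coins of an optimal algorithm $B_1$ for $\mathcal A$ and of an optimal advice-free algorithm $B_0$. Let their query sequences be $u_1,\dots,u_m$ and $w_1,\dots,w_{m'}$ respectively. Put $\Lambda=\lceil\sqrt R\rceil$, and draw $\theta$ uniformly from $\{1,\dots,\Lambda\}$.

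Let $K$ be the subtree of roots that are still possible. We stop when $|K|=1$. Answers at vertices outside $K$ are known. So while $|K|\ge2$, we can simulate both algorithms up to their first queries in $K$, say $u_{j+1}$ and $w_{k+1}$. Each step of our algorithm is one of the following.

- If $j<k+\theta$, query $u_{j+1}$.
- If $j>k+\theta$, query $w_{k+1}$.
- If $j=k+\theta$, we have a *tie*. List the next three queries of $B_1$ as if the root were $w_{k+1}$, and the next three of $B_0$ as if the root were $u_{j+1}$. List fewer if the simulated algorithm halts. Three weighted centroid queries remove these at most six vertices from $K$, or finish the search.

Let $\Phi=\min\{j,k+\theta\}$. It starts at 0 and is at most $\min\{m,m'+\Lambda\}$. Every step except the last increases it by at least 1.

Let $\sigma(k)$ be the first index $t$ at which $u_t$ is answered differently for the root $w_{k+1}$ and for the true root, or $\infty$ if there is none. Define $\tau(j)$ symmetrically, using the sequence $(w_t)$ and the root $u_{j+1}$. Neither function depends on $\theta$.

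At a tie we have $\sigma(k)>j$ and $\tau(j)>k$. If $\sigma(k)\ge j+3$ and $\tau(j)\ge k+3$, both lists are correct, so $\Phi$ increases by at least 3 or the search ends. Call every other tie *bad*. A bad tie satisfies
$$\theta\in\{\sigma(k)-k-1,\ \sigma(k)-k-2\}\quad\text{or}\quad\theta\in\{j-\tau(j)+1,\ j-\tau(j)+2\}.$$
For a fixed $k$, the first event has probability at most $2/\Lambda$. The same holds for the second event and a fixed $j$. Ties have $k<m'$ and $j<m'+\Lambda$, and no value of $k$ or $j$ occurs in two ties. So the expected number of bad ties is at most $4m'/\Lambda+2$.

A bad tie costs at most 2 more than it adds to $\Phi$, and the last step costs at most 3. The expected cost over $\theta$ is therefore at most
$$\min\{m,\ m'+\Lambda\}+\frac{8m'}{\Lambda}+7.$$
Now average over the coins. We have $\mathbb Em'\le R$ for every root, and $\mathbb Em\le R(\mathcal A)$ on $\mathcal A$. The price is $O(\sqrt R)$. ∎
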